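# The Critical Hölder Exponent of the Iterative Deep Ritz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative deep Ritz method (IDRM) replaces a monotone equation in $W_0^{1,p}(\Omega)$ by a sequence of convex minimization problems. We ask whether sufficiently small steps always make it converge, as they do in the quadratic Hilbert setting. For operators that are uniformly monotone of order $\rho\in[2,3)$ and Hölder continuous of order $\nu$, the answer changes at $\nu=(\rho-1)/(\rho+1)$, which is $1/3$ for strongly monotone operators. Above this exponent, the inexact iteration converges at an algebraic rate, with no differentiability or symmetry assumption. Below it, for $p<2$ and in every dimension $d\ge2$, we construct a single operator for which the exact iteration has periodic orbits with arbitrarily small steps, all at a distance bounded below from the solution. For operators with the exponents of the $p$-Laplacian, the threshold is $p=4/3$.

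**Key words**: deep Ritz method, monotone operator, dual space preconditioning, critical exponent, periodic orbit

## 1 Introduction

Monotone elliptic equations $\mathcal A(u)=f$ need not have an energy, and then the deep Ritz method [6] does not apply to them. Hu, Jin and Wang [10] introduced IDRM to remove this restriction. Each step minimizes a convex potential $\Phi$ tilted by the current residual, and with exact minimization it reads
$$u_{k+1}=u_k+\tau_k\,D\Phi^*\big(f-\mathcal A(u_k)\big).\tag{1.1}$$
In a Hilbert space with $\Phi=\frac12\|\cdot\|^2$, this is Zarantonello's iteration [17]. There the distance to the solution is a Lyapunov function up to $O(\tau_k^2)$, so small steps work whatever the Hölder exponent of $\mathcal A$.

Much less is known for nonquadratic $\Phi$. For general operators on $W^{1,p}$ that are $(p-1)$-Hölder and monotone of order $\rho$, the rates in [10, Theorem 4.1] require $p(p-1)>(\rho-1)^2$. For $\rho=2$ this means $p>(1+\sqrt5)/2$. They also require bounded iterates and a derivative $D\mathcal A$ whose skew part is Lipschitz. Yet the method performs well at $p=1.5$ in [10, Example 5.2]. Hintermüller and Ning [9] test a related method on that example, and note that it lies outside their Hilbert space analysis too. When $\mathcal A$ is a gradient, (1.1) is the dual space preconditioning of Maddison, Paulin, Teh and Doucet [12]. For monotone operators in finite dimensions, Laude and Patrinos [11] analyze its implicit counterpart, which also covers forward steps under a firm nonexpansiveness condition.

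In this work we ask whether a restriction on the exponents belongs to the method or only to its analysis. We show that it belongs to the method, and we determine it. For $2\le\rho<3$ the critical Hölder exponent is
$$\nu_*=\frac{\rho-1}{\rho+1}.$$
For $\rho=2$ and $\nu=p-1$, the golden ratio is thus replaced by $4/3$, and the additional assumptions are not needed. We are not aware of an earlier sharp threshold for (1.1).

The proofs adapt ideas from two other areas. The convergence proof uses an energy balance at a fixed scale with a commutator error, as in the work of Constantin, E and Titi [5] on Onsager's conjecture. We combine it with a three-point analogue of the Baillon–Haddad inequality [1] that holds without a potential. The periodic orbits are lacunary sums with a flux of one sign at every scale, in the spirit of [4, 7]. As in the counterexamples of [8], we first construct the orbit and then interpolate an operator. The extension theorems of [3, 13] do not give uniform monotonicity and Hölder continuity together in $W_0^{1,p}$, so we prove one that does, by adapting Ball's duality method [2].

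Section 2 fixes the setting, and Section 3 states the results. The proofs are in Section 4, and Section 5 lists what remains open. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Mathematical formulation

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $1<p\le2$ and $q=p/(p-1)$. We equip $X=W_0^{1,p}(\Omega)$ with $\|u\|=\|\nabla u\|_{L^p(\Omega)}$. We write $\|\cdot\|_*$ for the norm of $X'$, $B_X(0,R)$ for closed balls, and $j$ for the duality map, i.e., the derivative of $\frac12\|\cdot\|^2$.

**Definition 2.1.** Let $\rho\ge2$ and $0<\nu\le1$. An operator $\mathcal A:X\to X'$ belongs to $\mathcal M(\rho,\nu)$ if $\langle u,\mathcal A(u)\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, and for all $R>0$ and $u,v\in B_X(0,R)$,
$$\langle u-v,\mathcal A(u)-\mathcal A(v)\rangle\ge c(R)\|u-v\|^\rho,\qquad \|\mathcal A(u)-\mathcal A(v)\|_*\le C(R)\|u-v\|^\nu .$$

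By the Browder–Minty theorem, $\mathcal A(u)=f$ then has a unique solution $u^*$. The $p$-Laplacian belongs to $\mathcal M(2,p-1)$ [10, Example 2.2].

**Remark 2.1.** For $\nu=p-1$, this is [10, Assumption 2.1] without the conditions on $D\mathcal A$. If $p<2$ and $\rho=2$, those conditions have to be dropped. Indeed, a bounded linear derivative at a single point would make $\langle v,D\mathcal A(u)v\rangle^{1/2}$ an equivalent Hilbert norm on $X$, which is impossible.

**Definition 2.2.** A potential $\Phi:X\to[0,\infty]$ is *admissible* if it is lower semicontinuous, $\Phi(v)\le C\|v\|^p$ near $0$, and it is strongly convex:
$$\Phi(su+(1-s)v)\le s\Phi(u)+(1-s)\Phi(v)-cs(1-s)\|u-v\|^2,\qquad 0<s<1 .$$

Examples are $\frac12\|v\|^2$ and the penalized $p$-Dirichlet energy $\frac1p\|v\|^p+\mu\|v\|^2$ with $\mu>0$. The potential used in [10] is
$$\Phi_\mu(v)=\int_0^1\langle v,\mathcal A(sv)\rangle\,ds+\mu\|v\|^2\tag{2.1}$$
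on a ball $V_\mu$ centered at $0$, and $+\infty$ outside it. With the normalization $\mathcal A(0)=0$, it is admissible under the hypotheses of [10], by the proof of Lemma 6.1 there.

For admissible $\Phi$, the conjugate $\Phi^*$ is differentiable, $D\Phi^*$ is Lipschitz, and
$$\Phi^*(0)=0,\qquad D\Phi^*(0)=0,\qquad \Phi^*(r)\ge c\min\{\|r\|_*,\|r\|_*^q\}.\tag{2.2}$$

**Definition 2.3.** An *IDRM sequence* with steps $\tau_k>0$ and tolerances $\epsilon_k\ge0$ satisfies $u_{k+1}=u_k+\tau_kv_k$, where
$$\Phi(v_k)-\langle v_k,r_k\rangle\le\min_{v\in X}\{\Phi(v)-\langle v,r_k\rangle\}+\epsilon_k,\qquad r_k=f-\mathcal A(u_k).$$
We set $t_k=\sum_{i<k}\tau_i$.

This is the surrogate loss of [10] with $\lambda_k=1/\tau_k$. The neural network enters only through the learning error $\epsilon_k$.

The spaces $X$ and $X'$ are smooth, with moduli of convexity of power type $2$ and $q$, respectively. We use the following standard consequences [15, 16].

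**Lemma 2.1.** *Let $\rho\ge2$ and $m\ge q$. The Bregman distance of $\|\cdot\|^\rho$ between $u,v\in X$ is at least $c\|u-v\|^\rho$, and that of $\|\cdot\|_*^m$ between $a,b\in X'$ is at least $c\|a-b\|_*^m$. Moreover, for $u,v\in B_X(0,R)$ and with $c$ independent of $R$,*
$$\langle u-v,j(u)-j(v)\rangle\ge c\big(R^{2-\rho}\|u-v\|^\rho+R^{2-m}\|j(u)-j(v)\|_*^m\big).\tag{2.3}$$

### 2.2 Challenges with a one-step analysis

The natural Lyapunov function, used in [10], is $\Phi^*(r_k)$. On bounded sets, an exact step satisfies
$$\Phi^*(r_{k+1})-\Phi^*(r_k)\le-c\,\tau_k^{\rho-1}\|v_k\|^\rho+C(\tau_k\|v_k\|)^{2\nu}.$$
This gives descent for small steps when $2\nu>\rho-1$, that is, when $p>3/2$ for the exponents of the $p$-Laplacian. To go further, we show that along the iteration the residual behaves, in mean square, as if its Hölder exponent were $\nu/(1-\nu)$. The condition then becomes $2\nu/(1-\nu)>\rho-1$, which is $\nu>\nu_*$.

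## 3 Convergence and nonconvergence results for IDRM

From now on, $2\le\rho<3$. The first result gives convergence above the critical exponent.

**Theorem 3.1.** *Let $\nu>\nu_*$, $\mathcal A\in\mathcal M(\rho,\nu)$, $f\in X'$ and $R_0>0$, and let $\Phi$ be admissible. There exist $\kappa=\kappa(p,\rho,\nu)>0$ and $c,C>0$ with the following property. If $0<\delta\le1$ and an IDRM sequence satisfies*
$$\|u_0\|\le R_0,\qquad \sum_k\tau_k=\infty,\qquad \sup_k(\tau_k+\epsilon_k)\le c\,\delta^\kappa,$$
*then $\sup_k\|u_k\|\le C$, and $\|u_k-u^*\|\le\delta$ whenever $t_k\ge C\delta^{-\kappa}$. If in addition $\tau_k+\epsilon_k\to0$, then $u_k\to u^*$.*

**Remark 3.1.** For large $n$, the choice $\tau_k=\epsilon_k=n^{-1/2}$ gives $\|u_n-u^*\|\le Cn^{-1/(2\kappa)}$. We do not optimize $\kappa$. The tolerances need not be summable or small relative to the steps. The proof works in any reflexive space, including $W^{1,p}(\Omega)$ and its closed subspaces.

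Below the critical exponent the conclusion fails, already for the squared Sobolev norm.

**Theorem 3.2.** *Let $d\ge2$, $1<p<2$, $0<\nu\le p-1$, $\nu<\nu_*$ and $\Phi=\frac12\|\cdot\|^2$. Let $R_0>0$, and let $\mathcal T\subset(0,1]$ be countable. There exist $f\in X'$, constants $c,C>0$ and an operator $\mathcal A\in\mathcal M(\rho,\nu)$, equal to $j$ on $B_X(0,R_0)$, such that:*

(i) *For every $\tau\in\mathcal T$ there is a periodic IDRM sequence with $\tau_k=\tau$ and $\epsilon_k=0$.*

(ii) *For every choice of steps $\tau_k\in(0,1]$ there is an IDRM sequence with $\epsilon_k=C\tau_k$.*

*Along each of these sequences, $c\le\|u_k-u^*\|\le C$ and $\Phi^*(r_k)$ is constant.*

**Remark 3.2.** For this operator, the potential (2.1) equals $(1+2\mu)\Phi$ on $B_X(0,R_0)$, and the orbits constructed below have $\|r_k\|_*=1$. Hence the cycles in (i) are also cycles of IDRM with its own potential (2.1), restricted to any ball of radius between $1$ and $R_0$, with step $(1+2\mu)\tau$. A rule that computes the step from $\Phi^*(r_k)$, as in [10], returns a constant step along them.

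If the potential may be chosen, the endpoint is included.

**Theorem 3.3.** *Let $d\ge1$, $1<p\le2$ and $0<\nu\le\min\{p-1,\nu_*\}$. Then the conclusion of Theorem 3.2 holds for some admissible $\Phi$.*

Theorems 3.1 and 3.3 with $\nu=p-1$ give an exact criterion.

**Corollary 3.1.** *The conclusion of Theorem 3.1 holds for all $\mathcal A\in\mathcal M(\rho,p-1)$, all $f$, all $R_0$ and all admissible $\Phi$ if and only if $p>2\rho/(\rho+1)$. For $\rho=2$ this condition is $p>4/3$.*

## 4 Proofs of Theorems 3.1, 3.2 and 3.3

### 4.1 Proof of Theorem 3.1

Since $\frac13\le\nu_*<\frac12$, we may decrease $\nu$ and assume $\nu_*<\nu<\frac12$. Set
$$\alpha=\frac\nu{1+\nu},\qquad\sigma=\frac\nu{1-\nu},\qquad\gamma=1+2\sigma-\rho .$$
Then $\alpha<\frac13$, $2\alpha<\sigma<1$, $0<\gamma<1$ and $\sigma(1-2\alpha)=\alpha$.

For gradients, the monotonicity pairing controls first differences. For general monotone operators it still controls second differences.

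**Lemma 4.1.** *For $x,y,z\in B_X(0,R)$,*
$$\|\mathcal A(x)+\mathcal A(y)-2\mathcal A(z)\|_*\le C(R)\big(\langle x-y,\mathcal A(x)-\mathcal A(y)\rangle^{\alpha}+\|x+y-2z\|^\nu\big).$$

*Proof.* Let $G=\langle x-y,\mathcal A(x)-\mathcal A(y)\rangle$ and $z_0=(x+y)/2$. Adding the monotonicity inequalities for the pairs $(z_0+e,x)$ and $(z_0+e,y)$ gives
$$\langle e,\mathcal A(x)+\mathcal A(y)-2\mathcal A(z_0+e)\rangle\le G/2\qquad\forall e\in X.$$
Taking the supremum over $\|e\|=s$, for $s$ in a bounded range, we obtain
$$s\|\mathcal A(x)+\mathcal A(y)-2\mathcal A(z_0)\|_*\le G/2+Cs^{1+\nu}.$$
Choose $s=G^{1/(1+\nu)}$, or let $s\to0$ if $G=0$. Then replace $z_0$ by $z$ using Hölder continuity. ∎

Let $u(t)$ be the piecewise affine curve with $u(t_k)=u_k$, and put
$$r(t)=f-\mathcal A(u(t)),\qquad w(t)=D\Phi^*(r(t)),\qquad E(t)=\Phi^*(r(t)).$$
Choose $E_0\ge1$ bounding $E(0)$ for all $\|u_0\|\le R_0$. Let $J$ be the largest interval starting at $0$ on which $E\le E_0+1$. By (2.2) and coercivity, $r$, $w$ and $u$ are bounded on $J$.

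We may assume $\tau_k,\epsilon_k\le1$. Strong convexity gives $\|v_k-w(t_k)\|\le C\epsilon_k^{1/2}$. Thus on $J$ the curve $u$ is Lipschitz, the functions $r$, $w$ and $E$ are $\nu$-Hölder, and
$$\|\dot u-w\|\le\varepsilon:=C\sup_k\big(\tau_k^\nu+\epsilon_k^{1/2}\big)\quad\text{a.e.}\tag{4.1}$$

Fix $I=[a,b]\subset J$ and $T=1+|I|$. The constants below are independent of $I$ and of the sequence. Define
$$G_h(t)=\langle u(t+h)-u(t),r(t)-r(t+h)\rangle\ge0,$$
$$\omega(h)=\varepsilon+\sup_{0<y\le h}\Big(\frac1T\int_a^{b-y}\|r(t+y)-r(t)\|_*^2\,dt\Big)^{1/2},$$
where an integral is read as zero if its upper limit is below $a$.

**Lemma 4.2.** *For $0<h\le\min\{1,|I|\}$,*
$$E(b)-E(a)+\frac1{h^2}\int_a^{b-h}G_h\,dt\le C\Big(h^\nu+\frac{T\omega(h)^2}h\Big).\tag{4.2}$$
*Moreover, for $0<h\le1$,*
$$\omega(h)\le C\big(h^\sigma+(h^2/T)^\alpha+\varepsilon\big).\tag{4.3}$$

*Proof.* For $s\in[t,t+h]$, the smoothness and the convexity of $\Phi^*$ give
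$$E(t+h)\le E(s)+\langle w(s),r(t+h)-r(s)\rangle+C\|r(t+h)-r(s)\|_*^2,$$
$$E(t)\ge E(s)+\langle w(s),r(t)-r(s)\rangle .$$
Subtract, integrate in $s$ and use (4.1):
$$h\big(E(t+h)-E(t)\big)+G_h(t)\le h\varepsilon\|r(t+h)-r(t)\|_*+C\int_t^{t+h}\|r(t+h)-r(s)\|_*^2\,ds .$$
Now integrate over $t\in[a,b-h]$. The first term becomes $h^2(E(b)-E(a))+O(h^{2+\nu})$, and the right-hand side becomes at most $CTh\,\omega(h)^2$. This proves (4.2). Since $E$ is bounded, it follows that
$$\frac1T\int_a^{b-h}G_h\,dt\le C\big(h\,\omega(h)^2+h^2/T\big),\qquad 0<h\le1.\tag{4.4}$$

For (4.3) we use the doubling argument behind Marchaud's inequality. Let $0<y\le h\le\frac12$, and write $\nabla_y^2r(t)=r(t+2y)-2r(t+y)+r(t)$. For $t\in[a,b-2y]$, we have
$$r(t+y)-r(t)=\tfrac12\big(r(t+2y)-r(t)\big)-\tfrac12\nabla_y^2r(t),$$
and Lemma 4.1 gives
$$\|\nabla_y^2r(t)\|_*\le C\big(G_{2y}(t)^\alpha+\|\nabla_y^2u(t)\|^\nu\big).$$
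Here $\nabla_y^2u(t)=\int_t^{t+y}(\dot u(s+y)-\dot u(s))\,ds$. By (4.1) and the Lipschitz continuity of $D\Phi^*$, its norm in $L^2(dt/T)$ is at most $Ch\,\omega(h)$.

The remaining $t\in[a,b-y]$ form an interval of length at most $y$. They contribute at most $C(h/T)^{1/2}h^\nu\le C(h^2/T)^\alpha$ to $\omega(h)$. Therefore Jensen's inequality and (4.4) yield
$$\omega(h)\le\tfrac12\omega(2h)+C\big[(h\,\omega(2h)^2)^\alpha+(h\,\omega(2h))^\nu+(h^2/T)^\alpha+\varepsilon\big].$$

The first two terms in the bracket equal $\omega(2h)^{2\alpha}(h^\sigma)^{1-2\alpha}$ and $\omega(2h)^\nu(h^\sigma)^{1-\nu}$. Fix $\vartheta\in(\frac12,2^{-\sigma})$. By Young's inequality,
$$\omega(h)\le\vartheta\,\omega(2h)+CB(h),\qquad B(h)=h^\sigma+(h^2/T)^\alpha+\varepsilon .$$
We have $B(2h)\le2^\sigma B(h)$ and $\omega(1)\le C$. Iterating until $2^nh\in(\frac12,1]$ proves (4.3). ∎

The next lemma replaces one-step descent.

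**Lemma 4.3.** *There exist $c_*,c_1>0$ with the following property. Let $0<\ell\le1$, $h=c_*\ell^{(\rho+2)/\gamma}$ and $K=h^{\rho-2}\ell^\rho$. If $\varepsilon\le h^\sigma$ and $E\ge\ell$ on $I$, then*
$$E(b)\le E(a)+\ell/2-c_1K|I|.$$

*Proof.* For $c_*\le1$ we have $h^\nu\le c_*^\nu\ell$ and $K\le\ell$. On $I$, the inequality $\Phi\ge0$ gives $\ell\le E\le\langle w,r\rangle\le C\|w\|$. Also, $\|u(t+h)-u(t)-hw(t)\|\le Ch^{1+\nu}$ by (4.1). For small $c_*$, uniform monotonicity thus gives $G_h\ge2c_1(h\ell)^\rho=2c_1Kh^2$, with $c_1$ independent of $c_*$.

Put $Y=Th^{2\sigma-1}=c_*^\gamma\ell^2TK$, and note that $Th^{-1}(h^2/T)^{2\alpha}=Y^{1-2\alpha}$. If $|I|\ge h$, Lemma 4.2 gives
$$E(b)-E(a)+2c_1K|I|\le C\big(h^\nu+Y+Y^{1-2\alpha}\big).$$
If $|I|<h$, the same inequality follows from the Hölder continuity of $E$. Since $2-4\alpha\ge2\alpha$,
$$Y^{1-2\alpha}\le c_*^{\gamma(1-2\alpha)}\ell^{2\alpha}(TK)^{1-2\alpha}\le c_*^{\gamma(1-2\alpha)}(\ell+TK).$$
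Finally, $TK\le\ell+K|I|$. Hence $C(h^\nu+Y+Y^{1-2\alpha})\le\ell/2+c_1K|I|$ for small $c_*$. ∎

*Proof of Theorem 3.1.* Take $\ell$, $h$ and $K$ as in Lemma 4.3, and suppose $\varepsilon\le h^\sigma$.

*Step 1. Boundedness.* If $J=[0,b]$ with $b<\infty$, then $E(b)=E_0+1$. Applying Lemma 4.3 from the last time $a<b$ with $E(a)=E_0$ gives a contradiction. So $J=[0,\infty)$, and the iterates are bounded.

*Step 2. Decay.* Let $t\ge(E_0+1)/(c_1K)$. If $E\ge\ell$ on all of $[0,t]$, Lemma 4.3 would give $E(t)<0$. Hence either $E(t)\le\ell$, or there is a last time $a<t$ with $E(a)=\ell$. In the second case we apply the lemma on $[a,t]$. In both cases $E(t)\le2\ell$.

*Step 3. Conclusion.* By uniform monotonicity and (2.2), at such times
$$\|u(t)-u^*\|^{\rho-1}\le C\|r(t)\|_*\le C\ell^{1/q}.$$
Choose $\ell=c\,\delta^{q(\rho-1)}$. Both $h^\sigma$ and $K$ are then constant multiples of powers of $\delta$, so the first assertion follows from (4.1) for large $\kappa$. If $\tau_k+\epsilon_k\to0$, apply that assertion to the tails of the sequence, whose initial points are uniformly bounded. ∎

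### 4.2 An extension theorem

Let $0<\nu\le p-1$ and $m=1+1/\nu$, so that $m\ge q$. For $z=(x,a)\in X\times X'$, set
$$Q(z)=\langle x,a\rangle,\qquad N(z)=\|x\|^\rho+\|a\|_*^m .$$

**Proposition 4.1.** *Let $\mathcal S\subset X\times X'$ be nonempty and bounded, and suppose that*
$$Q(z-z')\ge cN(z-z')\qquad\forall z,z'\in\mathcal S.\tag{4.5}$$
*Then $\mathcal S$ is contained in the graph of some $\mathcal A\in\mathcal M(\rho,\nu)$.*

*Proof.* By (4.5), $\mathcal S$ is a graph $\{z_k=(k,a_k):k\in X_0\}$ over some $X_0\subset X$. Let $D$ bound all $\|k\|$ and $\|a_k\|_*$. For $x,y\in X$ and $R=1+\|x\|+\|y\|$, define
$$F_{xy}(\mathcal A)=\langle x-y,\mathcal A(x)-\mathcal A(y)\rangle-c'\big(R^{2-\rho}\|x-y\|^\rho+R^{2-m}\|\mathcal A(x)-\mathcal A(y)\|_*^m\big).$$
It suffices to find an extension with all $F_{xy}\ge0$ for some $c'>0$. These inequalities give uniform monotonicity, coercivity (take $y=0$), and the Hölder bound $\|\mathcal A(x)-\mathcal A(y)\|_*^{m-1}\le CR^{m-2}\|x-y\|$.

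*Step 1. Reduction to a finite weighted graph.* Let $\mathcal K$ be the set of all maps $\mathcal A:X\to X'$ that extend $\mathcal S$ and satisfy $\|\mathcal A(x)\|_*\le\|x\|+2D$. It is convex, and compact for pointwise weak convergence. Each $F_{xy}$ is bounded, concave and upper semicontinuous on $\mathcal K$.

Suppose that no member of $\mathcal K$ satisfies all the inequalities. By compactness and the minimax theorem [14], there are a finite set $I\subset X$ and symmetric weights $W_{xy}\ge0$ with
$$\max_{\mathcal A\in\mathcal K}\sum_{x,y\in I}W_{xy}F_{xy}(\mathcal A)<0.\tag{4.6}$$
After enlarging $I$ and perturbing the weights, we may assume that $I_0=I\cap X_0\ne\emptyset$ and all $W_{xy}>0$.

*Step 2. Harmonic extension.* Put $Lg(x)=\sum_yW_{xy}(g(y)-g(x))$. For $k\in I_0$, let $h_k$ equal $\mathbf 1_{\{k\}}$ on $I_0$ and satisfy $Lh_k=0$ on $I\setminus I_0$. By the maximum principle, $h_k\ge0$ and $\sum_kh_k=1$. Define
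$$Z(x)=(\bar x(x),\bar a(x))=\sum_{k\in I_0}h_k(x)z_k .$$
For $\Psi\in\{Q,N\}$, the symmetry of $L$ gives
$$\sum_{k\in I_0}\sum_{x\in I}h_k(x)\,L[\Psi(Z-z_k)](x)=\sum_{k\ne l\in I_0}Lh_k(l)\,\Psi(z_l-z_k),\tag{4.7}$$
and the coefficients $Lh_k(l)$ on the right are nonnegative.

On the left, expand $\Psi$ about $Z(x)-z_k$. If $h_k(x)>0$, the linear term vanishes: either $LZ(x)=0$, or $x=k$ and $D\Psi(0)=0$. Write
$$\mathcal E_\Psi(Z)=\sum_{x,y\in I}W_{xy}\Psi(Z(x)-Z(y)).$$
For $\Psi=Q$, the left-hand side of (4.7) therefore equals $\mathcal E_Q(Z)$. For $\Psi=N$, it is at least $c\,\mathcal E_N(Z)$ by Lemma 2.1. So (4.5) implies
$$\mathcal E_Q(Z)\ge c\,\mathcal E_N(Z).\tag{4.8}$$

*Step 3. Correction.* Put $e(x)=x-\bar x(x)$ and $Z'(x)=(e(x),j(e(x)))$. Define $\mathcal A(x)=\bar a(x)+j(e(x))$ on $I$, so that $(x,\mathcal A(x))=Z(x)+Z'(x)$. Since $e=0$ on $I_0$ and $\|e(x)\|\le\|x\|+D$, this map is the restriction of a member of $\mathcal K$.

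We have $Z'=0$ on $I_0$ and $LZ=0$ elsewhere. Summation by parts thus removes the mixed terms:
$$\mathcal E_Q(Z+Z')=\mathcal E_Q(Z)+\mathcal E_Q(Z').$$
Bound the first term below by (4.8), and each summand of the second by (2.3) with radius $(1+D)R$. Since $R\ge1$, the triangle inequality gives $\sum W_{xy}F_{xy}(\mathcal A)\ge0$, provided $c'$ is below a constant independent of $I$ and $W$. This contradicts (4.6). ∎

### 4.3 Construction of a periodic velocity

In this subsection $1<p<2$. Write $\phi(y)=|y|^{p-2}y$ and $\psi(y)=|y|^{q-2}y$, which are mutually inverse. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its normalized measure, and $\lambda_n=3^n$ for $n\ge0$.

We treat discrete and continuous time together. A *mesh* is a number $\Delta\in\{0\}\cup\{\pi3^{-n}:n\ge0\}$. For $\Delta>0$ and $h\in\Delta\mathbb N$, the symbol $\int_0^h\cdots d_\Delta y$ denotes the left Riemann sum with spacing $\Delta$. For $\Delta=0$ it denotes the integral, and $h$ is unrestricted. For a kernel $\mathcal D(s,t)$, define
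$$\mathcal G[\mathcal D](t,h)=\int_0^h\big(\mathcal D(t+y,t+h)-\mathcal D(t+y,t)\big)\,d_\Delta y .$$
If $\mathcal D(s,t)=F(t-s)$ with $F(0)=0$, then
$$\mathcal G[\mathcal D](t,h)=\Delta\cdot F(h)+\int_0^h\big(F(y)-F(-y)\big)\,d_\Delta y.\tag{4.9}$$
In particular, this is nonnegative when $F$ is even and nonnegative. Below, $0<h\le\pi$, and all constants are independent of the mesh.

The first lemma provides a profile whose Bregman kernel has an odd part of a definite sign. No such profile exists for $p=2$.

**Lemma 4.4.** *There is a trigonometric polynomial $S$, with $S(\theta+\pi)=-S(\theta)$ and $\int_{\mathbb T}|S|^q=1$, such that*
$$P(y)=\int_{\mathbb T}\psi(S(\theta))\big(S(\theta)-S(\theta+y)\big)\,d\theta$$
*satisfies $0\le P(y)\le C\min\{1,y^2\}$. Moreover, the value $\Gamma_n(h)$ of (4.9) for $F=P(\lambda_n\,\cdot)$ satisfies*
$$\Gamma_n(h)\ge0,\qquad\Gamma_0(h)\ge ch^4,\qquad\sum_{n\ge0}\lambda_n^{1-\rho}\,\Gamma_n(h)\ge ch^\rho.\tag{4.10}$$

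*Proof.* Take $S=\cos\theta+\epsilon\sin3\theta$. Normalizing it afterwards only multiplies $P$ by a positive constant. Hölder's inequality gives $P\ge0$. Hence $P'(0)=0$, and the upper bound follows.

Since $P$ has only the frequencies $0,1,3$ and $P'(0)=0$, its odd part is
$$k(3\sin y-\sin3y)=4k\sin^3y,\qquad k=\epsilon\int_{\mathbb T}\psi(S)\cos3\theta\,d\theta .$$
We have $k>0$ for small $\epsilon>0$, because
$$\int_{\mathbb T}\psi(\cos\theta)\cos3\theta\,d\theta=\int_{\mathbb T}|\cos\theta|^q(4\cos^2\theta-3)\,d\theta=\frac{q-2}{q+2}\int_{\mathbb T}|\cos\theta|^q\,d\theta>0 .$$
Thus $P(y)-P(-y)=c_0\sin^3y$ with $c_0>0$, and
$$\Gamma_n(h)=\Delta\cdot P(\lambda_nh)+c_0\int_0^h\sin^3(\lambda_ny)\,d_\Delta y .$$

For $\Delta>0$, the number $\lambda_n\Delta$ is either a multiple of $\pi$, in which case the sum vanishes, or $\pi$ divided by an integer. In the latter case, and for $\Delta=0$, each negative half-period exactly cancels the preceding positive one. So $\Gamma_n\ge0$.

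Next, $\Gamma_n(h)\ge c\lambda_n^3h^4$ whenever $\lambda_nh\le\pi$. For $h\ge2\Delta$, this follows by keeping only $y\le h/2$ in the integral. For $h=\Delta$, it follows from $P(y)\ge cy^3$ on $[0,\pi]$, which holds because $P(y)\ge c_0\sin^3y$ and $P(\pi)>0$. Taking $n=0$, and then the $n$ with $\pi/3<\lambda_nh\le\pi$, proves (4.10). ∎

We now place this profile in a thin layer, surrounded by a region where the gradient has length close to one. The energy is nearly quadratic in that region. As a result, an oscillation of amplitude $\delta$ changes the residual by only $O(\delta)$, while the odd part of its kernel has size $\delta^2$.

Let $d\ge2$, and let $U\subset\mathbb R^d$ be the ball of radius $4$ centered at $0$. Write $x=(\xi\cos\theta,\xi\sin\theta,z)$ with $z\in\mathbb R^{d-2}$, where $z$ is absent if $d=2$. Define
$$\Sigma_\delta=\{2\le\xi\le2+\delta^{2-p},\ |z|\le1\},\qquad g=\big(1-\operatorname{dist}(\cdot,\Sigma_\delta)\big)_+ .$$
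Fix a smooth $\chi(\xi,z)$ that equals $1$ near $\Sigma_0$ and is compactly supported in $\{\operatorname{dist}(\cdot,\Sigma_0)<1\}$. Let $v$ be the primitive of $\psi(S)$ with $v(\theta+\pi)=-v(\theta)$, and put $V_y=\chi\,v(\theta+y)$. Since $q>2$, the map $y\mapsto\nabla V_y$ is Lipschitz into $L^\infty$.

Choose $\delta_0>0$ so small that $\delta_0^{2-p}\le\frac12$, $\chi=1$ near $\Sigma_{\delta_0}$, and $\delta_0\|\nabla V_0\|_{L^\infty}\le\frac12$. For $\delta\le\delta_0$, we have $\nabla g=0$ a.e. in $\Sigma_\delta$, and $|\nabla g|=1$ a.e. in $\operatorname{supp}\chi\setminus\Sigma_\delta$.

Define $b(t)$ and $\eta(t)$ by letting $\phi(b(t))$ be the truncation of $4\cos t$ to $[-1,1]$, and $\phi(\eta(t))$ the truncation of $3|\cos t|-1$ to $[0,1]$. Then $b$, $\eta$, $\phi(b)$ and $\phi(\eta)$ are Lipschitz, and $\max\{\eta(t),\eta(t+\pi/2)\}=1$. On any interval of length less than $1/12$, either $\eta\equiv0$ or $b\equiv\pm1$. For $0<\delta\le\delta_0$ and $\lambda=\lambda_n$, set
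$$W(t)=b(t)\,g+\delta\,\eta(t)\,V_{\lambda t}\in W_0^{1,p}(U).\tag{4.11}$$
Since $\lambda$ is odd, $W(t+\pi)=-W(t)$. Finally, let
$$B_p(a,a')=\tfrac1p|a|^p+\tfrac1q|a'|^p-a\cdot\phi(a')$$
be the Bregman distance of $\frac1p|\cdot|^p$. It satisfies $0\le B_p(a,a')\le(a-a')\cdot(\phi(a)-\phi(a'))$.

**Lemma 4.5.** *Let $s,s'\in[t,t+h]$ and $H=\min\{1,\lambda h\}$. Uniformly in $\delta$ and $\lambda$, for all $\varphi\in W^{1,p}(U)$,*
$$\Big|\int_U\big(\phi(\nabla W(s))-\phi(\nabla W(s'))\big)\cdot\nabla\varphi\,dx\Big|\le C(h+\delta H)\|\nabla\varphi\|_{L^p(U)},\tag{4.12}$$
*and*
$$\int_UB_p(\nabla W(s),\nabla W(s'))\,dx=\delta^2\big[a_\delta\,\eta(t)^pP+\eta(t)^2F_\delta\big]\big(\lambda(s'-s)\big)+O(h^2+\delta^3H^2).\tag{4.13}$$
*Here $c\le a_\delta\le C$, and $F_\delta$ is an even function with $0\le F_\delta(y)\le C\min\{1,y^2\}$.*

*Proof.* For $h\ge1/12$, both claims follow from the boundedness of $\nabla W$ and of the quantities $a_\delta$, $F_\delta$ defined below. Let $h<1/12$. Then $h\le H$, and $\delta^2hH\le h^2+\delta^3H^2$.

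*Step 1. The layer.* In $\Sigma_\delta$ we have $\nabla W(s)=\delta\eta(s)\xi^{-1}\psi(S(\theta+\lambda s))e_\theta$. We may assume that $\varphi$ has mean zero on $U$. Integration by parts in $\theta$ gives
$$\int_{\Sigma_\delta}\phi(\nabla W(s))\cdot\nabla\varphi\,dx=-\delta^{p-1}\phi(\eta(s))\int_{\Sigma_\delta}\xi^{-p}S'(\theta+\lambda s)\,\varphi\,dx .$$
The fundamental theorem of calculus in $\xi\in[2,3]$ and Poincaré's inequality give
$$\int_{\Sigma_\delta}|\varphi|\,dx\le C\delta^{2-p}\|\varphi\|_{W^{1,1}(U)}\le C\delta^{2-p}\|\nabla\varphi\|_{L^p(U)}.$$
So the layer contributes at most $C\delta H\|\nabla\varphi\|_{L^p(U)}$ to (4.12).

Put $a_\delta=\delta^{p-2}\int_{\Sigma_\delta}\xi^{-p}\,dx$. The contribution of the layer to (4.13) is exactly
$$a_\delta\delta^2\big[B_p(\eta(s),\eta(s'))+\eta(s)\phi(\eta(s'))P(\lambda(s'-s))\big].$$
This equals $a_\delta\delta^2\eta(t)^pP(\lambda(s'-s))+O(h^2+\delta^2hH)$.

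*Step 2. The exterior.* If $\eta\equiv0$ on $[t,t+h]$, then $W=bg$ there. The contributions to (4.12) and (4.13) are $O(h)\|\nabla\varphi\|_{L^p(U)}$ and $O(h^2)$, as required.

Otherwise $b\equiv\pm1$, and only $\operatorname{supp}\chi\setminus\Sigma_\delta$ contributes. On this set, $\nabla W$ stays within $\min\{\frac12,C\delta\}$ of the unit vector $\pm\nabla g$, and it varies by at most $C\delta H$. As $|\cdot|^p$ is smooth away from zero, (4.12) follows. By Taylor's formula, the contribution to (4.13) is
$$\delta^2\mathcal Q\big(\eta(s)V_{\lambda s}-\eta(s')V_{\lambda s'}\big)+O(\delta^3H^2),$$
where
$$\mathcal Q(V)=\frac12\int_{U\setminus\Sigma_\delta}\big(|\nabla V|^2+(p-2)(\nabla g\cdot\nabla V)^2\big)\,dx .$$
Replacing $\eta(s)$ and $\eta(s')$ by $\eta(t)$ costs $O(\delta^2hH)$. The form $\mathcal Q$ is nonnegative and invariant under rotations in $\theta$. Hence $\mathcal Q(V_{\lambda s}-V_{\lambda s'})=F_\delta(\lambda(s'-s))$, where $F_\delta(y)=\mathcal Q(V_y-V_0)$ has the stated properties. ∎

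We now superpose all scales. Set
$$\beta=\frac\rho m=\frac{\rho\nu}{1+\nu}.$$
The condition $\nu<\nu_*$ is equivalent to $2\beta<\rho-1$.

**Proposition 4.2.** *Under the hypotheses of Theorem 3.2, for every ball in $\Omega$ there is a continuous curve $w:\mathbb R\to X$, supported in that ball, with $\|w(t)\|=1$ and $w(t+\pi)=-w(t)$, and with the following property. If*
$$r(t)=D\Phi(w(t)),\qquad\mathcal D(s,t)=\Phi(w(s))+\Phi^*(r(t))-\langle w(s),r(t)\rangle,$$
*then, with constants independent of the ball and of the mesh,*
$$\|r(t)-r(s)\|_*\le C|t-s|^\beta,\qquad\mathcal D(s,t)\le C|t-s|,\qquad\mathcal G[\mathcal D](t,h)\ge ch^\rho.\tag{4.14}$$

*Proof.* *Step 1. Definition.* Inside the given ball, choose pairwise disjoint balls $U_*$, $U_n$ and $U_n'$, $n\ge0$. Let $T_n,T_n':W_0^{1,p}(U)\to X$ transplant functions to $U_n,U_n'$ by translation and dilation, with the factor that preserves $\|\nabla\cdot\|_{L^p}$. Lemma 4.5 is invariant under these maps.

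Let $W_n$ be the curve (4.11) with $\lambda=\lambda_n$ and $\delta=\delta_n=\delta_0\lambda_n^{-\beta}$. The weights $\omega_n=\lambda_n^{2\beta+1-\rho}$ decay geometrically, and $\omega_n\delta_n^2=\delta_0^2\lambda_n^{1-\rho}$. Put
$$\widetilde w(t)=\sum_{n\ge0}\omega_n^{1/p}\big(T_nW_n(t)+T_n'W_n(t+\pi/2)\big),\qquad\Lambda(t)=\|\widetilde w(t)\|^p .$$
By rotation invariance, $W_n(t)$ has the same norm as $b(t)g+\delta_n\eta(t)V_0$. Hence $\Lambda$ is Lipschitz and $\pi$-periodic.

Let $U_*$ have center $x_*$ and radius $R_*$. Let $Z(t)\in W_0^{1,p}(U_*)$ be the radial function with radial derivative
$$|U_*|^{-1/p}\,\psi\big(S(\Theta(x)+t)\big),\qquad\Theta(x)=2\pi\big(|x-x_*|/R_*\big)^d .$$
Since $\Theta$ is uniformly distributed on $(0,2\pi)$, we have $\|Z(t)\|=1$. For $M\ge1+\max\Lambda$, define
$$w(t)=M^{-1/p}\big(\widetilde w(t)+a(t)Z(t)\big),\qquad a(t)=(M-\Lambda(t))^{1/p}.$$
Then $\|w\|=1$ and $w(t+\pi)=-w(t)$. Consequently, $r=-\operatorname{div}\phi(\nabla w)$, and
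$$\mathcal D(s,s')=\int_\Omega B_p(\nabla w(s),\nabla w(s'))\,dx$$
is additive over the balls.

*Step 2. The lower bound.* For $s,s'\in[t,t+h]$, the ball $U_*$ contributes to $M\mathcal D(s,s')$ the amount
$$B_p(a(s),a(s'))+a(s)a(s')^{p-1}P(s'-s)=MP(s'-s)+O(h^2).$$
The error is uniform in $M$. Indeed, $a$ and $a^{p-1}$ are Lipschitz uniformly in $M$, and $M-\max\Lambda\le a(s)a(s')^{p-1}\le M$.

On the other balls we use (4.13), with $H_n=\min\{1,\lambda_nh\}$. By (4.9), the terms $F_{\delta_n}$ contribute nonnegatively to $\mathcal G$. Since $\eta(t)^p+\eta(t+\pi/2)^p\ge1$, (4.10) gives
$$M\mathcal G[\mathcal D](t,h)\ge cMh^4+ch^\rho-Ch\Big(h^2+\sum_n\lambda_n^{1-\rho-\beta}H_n^2\Big),$$
with $c$ and $C$ independent of $M$.

Put $\gamma'=\min\{\beta/2,3-\rho\}>0$. Then $H_n^2\le(\lambda_nh)^{\rho-1+\gamma'}$, so the negative term is at most $Ch^{\rho+\gamma'}$. It is absorbed by $\frac12ch^\rho$ for $h\le h_0$, where $h_0$ is independent of $M$. For $h_0\le h\le\pi$, it is absorbed by $cMh^4$ once $M$ is large. Fixing such an $M$ proves the third bound in (4.14).

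*Step 3. The upper bounds.* By periodicity it suffices to consider $h=|t-s|\le\pi$. The part of $r$ coming from $U_*$ is Lipschitz in time. Thus (4.12) and $H_n\le(\lambda_nh)^\beta$ give
$$\|r(t)-r(s)\|_*\le Ch+C\sum_n\omega_n^{1/q}(h+\delta_nH_n)\le Ch^\beta .$$
Finally, splitting the sum at $\lambda_n\approx1/h$ gives
$$\sum_n\lambda_n^{1-\rho}H_n^2\le Ch^{\rho-1}.\tag{4.15}$$
Together with (4.13), this yields $\mathcal D(s,t)\le Ch^{\rho-1}\le Ch$. ∎

### 4.4 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* *Step 1. The orbits.* For $\tau\in\mathcal T\cup\{0\}$, take curves $w^\tau,r^\tau$ from Proposition 4.2 in pairwise disjoint balls, with kernels $\mathcal D^\tau$. Then
$$\langle w^\tau(s),r^{\tau'}(t)\rangle=0\qquad\text{for }\tau\ne\tau'.\tag{4.16}$$
For $\tau>0$, write $\tau=e_\tau\Delta$ with a mesh $\Delta$ and $1\le e_\tau<3$, and let $t$ range over $\Delta\mathbb Z$. For $\tau=0$, put $\Delta=0$ and $e_0=1$, and let $t$ range over $\mathbb R$. Define
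$$x^\tau(t)=-\frac{e_\tau}2\int_0^\pi w^\tau(t+y)\,d_\Delta y,\qquad z^\tau(t)=\big(x^\tau(t),-r^\tau(t)\big).$$
Antiperiodicity gives $z^\tau(t+\pi)=-z^\tau(t)$ and
$$x^\tau(t+h)-x^\tau(t)=e_\tau\int_0^hw^\tau(t+y)\,d_\Delta y.\tag{4.17}$$

Since $\Phi^*(r^\tau)$ is constant and $m\beta=\rho$, (4.14) and (4.17) give, for $0<h\le\pi$,
$$Q\big(z^\tau(t+h)-z^\tau(t)\big)=e_\tau\,\mathcal G[\mathcal D^\tau](t,h)\ge ch^\rho\ge cN\big(z^\tau(t+h)-z^\tau(t)\big).$$
By periodicity, (4.5) holds on each orbit, with a common constant. Taking $h=\pi$ also gives $Q(z^\tau(t))\ge c$, and hence $c\le\|x^\tau(t)\|\le C$.

For points $z,z'$ on different orbits, (4.16) gives $Q(z-z')=Q(z)+Q(z')\ge c$. Therefore the bounded set $\mathcal S_0$, consisting of $(0,0)$ and all the orbits, satisfies (4.5).

*Step 2. The operator.* Choose $u^*\in X$, put $f=j(u^*)$, and let
$$\mathcal S=\big((u^*,f)+\mathcal S_0\big)\cup\{(x,j(x)):\|x\|\le R_0\}.$$
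The second part satisfies (4.5) by (2.3). For $z$ and $z'$ in different parts, $Q(z-z')\ge\|u^*\|^2-C\|u^*\|-C$, which is at least $1$ if $\|u^*\|$ is large. Since $\mathcal S$ is bounded, it then satisfies (4.5). Proposition 4.1 provides $\mathcal A\in\mathcal M(\rho,\nu)$ with
$$\mathcal A=j\ \text{ on }B_X(0,R_0),\qquad\mathcal A(u^*)=f,\qquad f-\mathcal A\big(u^*+x^\tau(t)\big)=r^\tau(t).$$

*Step 3. The sequences.* For (i), take $u_k=u^*+x^\tau(k\Delta)$. This sequence is periodic, and (4.17) gives $u_{k+1}-u_k=\tau w^\tau(k\Delta)=\tau D\Phi^*(r_k)$.

For (ii), take $u_k=u^*+x^0(t_k)$. Then $v_k$ is the mean of $w^0$ over $[t_k,t_{k+1}]$. By Jensen's inequality and (4.14),
$$\Phi(v_k)-\langle v_k,r_k\rangle+\Phi^*(r_k)\le\frac1{\tau_k}\int_{t_k}^{t_{k+1}}\mathcal D^0(s,t_k)\,ds\le C\tau_k ,$$
which is the required tolerance. ∎

*Proof of Theorem 3.3.* The radial functions in a ball form a copy of $L^p(0,1)$ in $X$. It is complemented, by spherical averaging of the radial derivative. The Rademacher functions span a complemented Hilbertian subspace of $L^p(0,1)$. Hence $X=Y\oplus X_1$, where $Y$ is isomorphic to the $\ell^2$-sum of copies of $L^2(\mathbb T)$ indexed by $\tau\in\mathcal T\cup\{0\}$ and $n\ge0$. The potential
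$$\Phi(y+x_1)=\frac12\|x_1\|^2+\frac12\sum_{\tau,n}\big(\|y_{\tau,n}\|_{L^2(\mathbb T)}^2+\|y_{\tau,n}\|_{L^{3/2}(\mathbb T)}^2\big)$$
is admissible.

Take $S$, $\psi$ and $P$ from Lemma 4.4 for the exponent $3/2$. Let $w^\tau(t)\in Y$ have $(\tau,n)$-components $\lambda_n^{(1-\rho)/2}\psi(S(\cdot+\lambda_nt))$, with all other components zero. Then $r^\tau=D\Phi(w^\tau)$ has components $\lambda_n^{(1-\rho)/2}(\psi(S)+S)(\cdot+\lambda_nt)$. These curves are continuous, uniformly bounded and antiperiodic. They satisfy (4.16), and $\Phi^*(r^\tau)$ is constant. Their kernel is
$$\mathcal D^\tau(s,t)=\sum_n\lambda_n^{1-\rho}(P+F)\big(\lambda_n(t-s)\big),\qquad F(y)=\tfrac12\|\psi(S(\cdot+y))-\psi(S)\|_{L^2(\mathbb T)}^2 .$$

Since $F$ is even and nonnegative, (4.9) and (4.10) give $\mathcal G[\mathcal D^\tau]\ge ch^\rho$. By (4.15), both $\mathcal D^\tau(s,t)$ and $\|r^\tau(t)-r^\tau(s)\|_*^2$ are at most $C|t-s|^{\rho-1}$. As $\nu\le\nu_*$ means $2\beta\le\rho-1$, (4.14) holds. These are the only properties of the curves used in the proof of Theorem 3.2, which now applies unchanged. ∎

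## 5 Conclusion

We have shown that small steps do not always rescue IDRM, and that for $2\le\rho<3$ the dividing Hölder exponent is $(\rho-1)/(\rho+1)$. With the exponents of the $p$-Laplacian, convergence for all operators and all admissible potentials holds exactly when $p>4/3$.

Three questions remain open. First, we settle the endpoint $\nu=\nu_*$ for the class of admissible potentials, but not for the particular potential $\frac12\|\nabla u\|_{L^p}^2$. Second, for $\rho\ge3$ our examples show failure whenever $\nu<\frac12$ and $\nu\le p-1$, but we do not determine the threshold. Third, the cycling operators come from an abstract extension theorem, and we do not know whether they can be taken in the local form $-\operatorname{div}a(x,\nabla u)$.
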